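# The Succinctness Frontier of Conjunctive Queries over Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gottlob, Koch, and Schulz divided the sets of tree axes into those for which conjunctive query evaluation is polynomial and those for which it is NP-complete. They also showed that monadic conjunctive queries can be rewritten into XPath. We prove that the size of the rewriting obeys the same dichotomy, provided that subexpressions may be shared and the label alphabet is not fixed. Over the tractable axis sets, every monadic query has a polynomial-size translation into Core XPath with sharing. Over every other set, the worst-case size is $2^{\Theta(m)}$ for queries with $m$ atoms, even if stratified recursion is allowed. No complexity-theoretic assumption is used. We also find all axis sets that admit polynomial translations without negation, both with and without sharing. In particular, queries over the descendant axis have small translations, but in general only if negation is used.

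## 1. Introduction

Acyclic queries are efficient because they can be evaluated by semijoins [Yannakakis 1981]. On trees, this method reaches unusually far. Gottlob, Koch, and Schulz [2006], cited below as GKS, proved that every conjunctive query over trees is equivalent to a union of acyclic ones, which may have to be superpolynomially larger. They also proved that evaluation is polynomial if the axes of the query lie within one of the sets

$$\{\mathit{Child},\mathit{NS},\mathit{NS}^+,\mathit{NS}^*\},\qquad \{\mathit{Child}^+,\mathit{Child}^*\},\qquad \{\mathit{Following}\},\tag{1}$$

where $\mathit{NS}$ abbreviates *NextSibling*. Each of these sets has the $\underline X$-property, and we call their subsets *tractable*. For every other set of these seven axes, evaluation is NP-complete.

The two results appear unrelated, since the diamond queries $D_n$ that witness the blow-up use only the tractable axis $\mathit{Child}^+$. However, $D_n$ is expensive only for flat unions. In XPath, each diamond is a union of two paths, and composing these gives an expression of linear size. The cost of removing cycles thus depends on the target language, and several targets are of interest.

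**XPath and datalog.** Core XPath is evaluated by computing one node set per subexpression, each in linear time [Gottlob et al. 2005]. This remains true if subexpressions are named and reused. We call such expressions *programs*. They correspond to nonrecursive monadic datalog with negation and acyclic rules. Queries over $\mathit{Child}$ and $\mathit{NS}$ are known to have acyclic equivalents of linear size [Gottlob and Koch 2004; GKS, Section 6].

**Static analysis.** Path intersection makes Core XPath exponentially more succinct [ten Cate and Lutz 2009], and validity of conjunctive queries under a schema is 2EXPTIME-complete [Björklund et al. 2018]. Even queries of bounded treewidth cannot be translated efficiently into alternating two-way automata on treelike data [Amarilli et al. 2019]. A blow-up is therefore to be expected for some sets of axes.

**Temporal logic.** The statement that some branch contains each of $k$ labels is a conjunctive query over the descendant axis. It requires exponential size in CTL [Wilke 1999; Adler and Immerman 2003], a logic that cannot move upward.

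### Contributions

We address two questions.

1. For which axes do conjunctive queries have small XPath equivalents, and is this related to their tractability?
2. Which features of the target language are needed?

**Theorem 1.1.** *Let $F$ be a set of axes, and let the label alphabet be unrestricted. Table I bounds the worst-case size of a smallest translation of a monadic conjunctive query over $F$ with $m$ atoms. Translations may use all axes and their inverses. In particular, programs of polynomial size exist for all such queries if and only if $F$ is tractable.*

| Axes $F$ | Positive Core XPath | Positive programs | Programs, with or without recursion |
|---|---|---|---|
| $F\subseteq\{\mathit{Child},\mathit{NS}\}$ | linear (known) | linear | linear |
| tractable, containing $\mathit{NS}^+$, $\mathit{NS}^*$ or $\mathit{Following}$ | $2^{\Omega(\sqrt m)}$ (5.2) | polynomial (3.2) | polynomial (3.2) |
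| $\emptyset\ne F\subseteq\{\mathit{Child}^+,\mathit{Child}^*\}$ | $2^{\Omega(m)}$ (5.1) | $2^{\Theta(m)}$ (4.1, 5.1) | polynomial (3.3) |
| not tractable | $2^{\Omega(m)}$ (4.2) | $2^{\Theta(m)}$ (4.1, 4.2) | $2^{\Theta(m)}$ (4.1, 4.2) |

*Table I. Sizes of translations. The numbers refer to theorems.*

- The lower bound in the last row is unconditional. It holds for queries of treewidth two, which are themselves easy to evaluate. Two of the fourteen minimal intractable pairs of axes are handled by a familiar comparison of depths. For the other twelve, we address exponentially many positions using order alone.
- The third row shows that negation can shorten the translation of a positive query exponentially. The witness is Wilke's property.
- The polynomial translations are computable in polynomial time. Hence all answers to a monadic query over tractable axes can be found in time $O(m^6\cdot|T|)$ on a tree $T$. The general algorithms for the $\underline X$-property [GKS; Bagan et al. 2010] have bounds at least quadratic in $|T|$.

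We do not settle the two middle rows for Core XPath with negation but without sharing. We also do not claim that the bounds in the first column are tight.

Section 2 fixes notation. Section 3 gives the polynomial translations, and Section 4 treats the intractable axes. Section 5 proves that negation and sharing are necessary.

## 2. Preliminaries

Trees are finite, ordered and unranked, and a node may carry any number of labels. The axes are the seven relations in (1). $\mathit{Following}(u,w)$ means that the closing tag of $u$ precedes the opening tag of $w$. We write $\mathit{Child}^\circ$ for either $\mathit{Child}^+$ or $\mathit{Child}^*$.

We write $u\le w$ for $\mathit{Child}^*(u,w)$. The terms *comparable* and *antichain* refer to this order. For a relation $R$ and a node set $P$, let
$$R(P)=\{w\mid R(u,w)\text{ for some }u\in P\},\qquad \operatorname{top}(P)=P\setminus \mathit{Child}^+(P).$$

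A query $Q(x)$ has $m$ atoms, $n$ variables, and answer set $\mathit{Ans}$. The *list* $L_y$ of a variable $y$ is the set of nodes that carry all labels required of $y$. A *satisfaction* maps each variable into its list and makes the binary atoms true. $Q[C]$ denotes the subquery induced by a set $C$ of variables.

Nonempty sets $\Theta_y\subseteq L_y$ are *arc-consistent* if $\Theta_y\subseteq R(\Theta_z)$ and $\Theta_z\subseteq R^{-1}(\Theta_y)$ for every atom $R(z,y)$.

**Proposition 2.1** (GKS, Lemma 3.4, Theorem 4.1, Lemma 6.4).

(a) *Over $\{\mathit{Child}^+,\mathit{Child}^*\}$, the pre-order minima of arc-consistent sets form a satisfaction. Over the sibling axes, the same holds for the breadth-first left-to-right order.*

(b) *A directed cycle of $\mathit{Child}^*$- and $\mathit{NS}^*$-atoms forces its variables to be equal. Any other directed cycle is unsatisfiable.*

By (b), we may always remove directed cycles, including loops.

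**Definition 2.2.** A *program* of size $s$ defines node sets $P_1,\dots,P_s$ and outputs $P_s$. Each $P_i$ is given by an equation whose right-hand side is one of
$$\emptyset,\quad \top,\quad \mathit{Label}_a,\quad P_j\cap P_l,\quad P_j\cup P_l,\quad R(P_j),\quad \neg P_j .$$
Here $j,l<i$, the set $\top$ contains all nodes, and $R$ is an axis or an inverse axis. We call $R(P_j)$ a *step*. A program is *positive* if it does not use $\neg$.

In a *recursive* program, the equations are grouped into consecutive blocks. An equation may also refer to sets of its own block, though not under $\neg$. Each block denotes its least solution.

Recursive programs subsume stratified monadic datalog with acyclic rules, as well as Core XPath with transitive closure of paths.

The set $\mathit{Child}^*((\mathit{Child}^*)^{-1}(P))$ is $\top$ if $P$ is nonempty and $\emptyset$ otherwise. A positive program can therefore test the components of $Q$ that do not contain $x$, and it suffices to translate connected queries.

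We use the following syntax for *Core XPath*:
$$\varphi::=\emptyset\mid\top\mid a\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\neg\varphi\mid\langle\alpha\rangle\varphi,\qquad
\alpha::=R\mid[\varphi]\mid\alpha/\alpha\mid\alpha\cup\alpha .$$
The semantics of paths is given by
$$\langle R\rangle P=R^{-1}(P),\quad \langle[\varphi]\rangle P=\varphi\cap P,\quad \langle\alpha/\beta\rangle P=\langle\alpha\rangle\langle\beta\rangle P,\quad \langle\alpha\cup\beta\rangle P=\langle\alpha\rangle P\cup\langle\beta\rangle P .$$
These rules turn an expression into a program of linear size. *Positive* Core XPath omits $\neg$.

In a positive program, membership $v\in P$ is witnessed by a *derivation*, which is a tree of pairs (set, node). A pair has two children for an intersection, one for a union or a step, and none otherwise. For the program of a positive Core XPath expression $\varphi$, induction shows that every derivation has $O(|\varphi|)$ pairs.

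Positive programs are preserved by maps between trees that preserve the labels and the axes.

## 3. Polynomial-Size Results

### The sibling axes and Following

**Lemma 3.1.** *Let $Q(x)$ be a connected query over $\{\mathit{NS},\mathit{NS}^+,\mathit{NS}^*\}$ or over $\{\mathit{Following}\}$. A positive program of size $O(mn^5)$ computes $\mathit{Ans}$ from arbitrary given lists.*

*Proof.* We begin with the sibling axes. A satisfaction stays within one sequence of siblings, whose members we number from left to right. Each atom amounts to one or two inequalities $\theta(y)\ge\theta(z)+c$ with $c\in\{-1,0,1\}$. Satisfactions in one sequence are thus closed under pointwise minimum and maximum.

Draw an arc $z\to y$ for each inequality, and call the strongly connected components *clusters*. Variables of one cluster receive values at distance less than $n$. Atoms between different clusters use $\mathit{NS}^+$ or $\mathit{NS}^*$.

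*One cluster.* Let $C$ be a cluster and $y\in C$. We compute the values of $y$ in satisfactions of $Q[C]$. For $z\in C$ and $|j|<n$, let $P_{z,j}$ be the set of nodes whose sibling at offset $j$ is in $L_z$, except that $P_{y,j}=\emptyset$ for $j\neq0$.

In one round, for each atom between $z$ and $z'$, intersect $P_{z,j}$ with the union of those $P_{z',j'}$ for which the offsets $j,j'$ satisfy the atom. For a fixed node $v$, this enforces arc-consistency on fewer than $2n^2$ pairs $(z,j)$, so it is stable after $2n^2$ rounds. By Proposition 2.1(a), $P_{y,0}$ is then the required set. This takes $O(mn^4)$ equations.

*All clusters.* Process the clusters in topological order. For $y\in C$, let $\mathit{Left}_y$ be the set of values of $y$ in satisfactions of $Q[C]$, after intersecting $L_z$ with $R(\mathit{Left}_{z'})$ for each atom $R(z',z)$ that enters $C$. Define $\mathit{Right}_y$ symmetrically from the atoms that leave $C$. Every satisfaction of $Q$ maps $y$ into $\mathit{Left}_y\cap \mathit{Right}_y$.

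Let $C_x$ be the cluster of $x$. We claim that $v\in \mathit{Ans}$ if and only if

- every $\mathit{Left}_y$ meets the sibling sequence of $v$, and
- $Q[C_x]$, with both kinds of list restrictions imposed, has a satisfaction $\sigma$ with $\sigma(x)=v$.

Necessity is clear. For sufficiency, let $\lambda(y)$ be the leftmost node of $\mathit{Left}_y$ in that sequence. On each cluster, $\lambda$ is a pointwise minimum of satisfactions. It also satisfies the atoms between clusters, since these remain true when their source moves left. So $\lambda$ satisfies $Q$. Hence the rightmost node $\rho(y)$ of $\mathit{Right}_y$ in the sequence exists and is not to the left of $\lambda(y)$. By symmetry, $\rho$ satisfies $Q$.

Use $\sigma$ on $C_x$, use $\rho$ on the other clusters reachable from $C_x$, and use $\lambda$ elsewhere. Atoms that enter or leave $C_x$ hold by the list restrictions. Any other atom between different parts leads from the $\lambda$-part to the $\rho$-part. It holds under $\lambda$, and its target has only moved right. This proves the claim, and the claim gives the program.

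For $\mathit{Following}$, every cluster is a single variable, and the whole tree replaces the sibling sequence. Let $\lambda(y)$ be the first node of $\mathit{Left}_y$ in post-order, and $\rho(y)$ the last node of $\mathit{Right}_y$ in pre-order. A $\mathit{Following}$-atom remains true when its source moves earlier in post-order or its target moves later in pre-order. The same argument therefore applies. ∎

**Theorem 3.2.** *Every monadic query over $\{\mathit{Child},\mathit{NS},\mathit{NS}^+,\mathit{NS}^*\}$ or over $\{\mathit{Following}\}$ has a positive program of size $O(mn^5)$.*

*Proof.* It remains to treat $\mathit{Child}$. Call the connected components formed by the sibling atoms *groups*. While there are atoms $\mathit{Child}(p,y)$ and $\mathit{Child}(p',y')$ with $y,y'$ in one group and $p\neq p'$, identify $p$ with $p'$. Afterwards, keep only one $\mathit{Child}$-atom into each group, since it implies the others.

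The groups now form a graph of in-degree at most one. Any cycle in this graph is directed, and makes $Q$ unsatisfiable because depth increases along it. Otherwise the graph is a tree. Process it from the leaves towards the group of $x$. Apply Lemma 3.1 to each group, and pass the result through a $\mathit{Child}$- or $\mathit{Child}^{-1}$-step into a list of the next group. ∎

### The descendant axes

**Theorem 3.3.** *Every monadic query over $\{\mathit{Child}^+,\mathit{Child}^*\}$ has a nonrecursive program of size $O(mn^5)$.*

We first show that a small program can test any antichain of candidate answers. We then move such an antichain down the tree, in a number of rounds that does not depend on the tree.

Let $Q$ be connected and free of directed cycles, and fix a topological order of its variables. An atom remains true when its source moves up or its target moves down. Define
$$H_y=L_y\cap\bigcap_{R(z,y)\in Q}R(H_z),\qquad G_y=\operatorname{top}(H_y).$$
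Every satisfaction maps $y$ into $H_y$. For $w\in H_y$, let $g_y(w)$ be the unique node of $G_y$ with $g_y(w)\le w$. Call a satisfaction *greedy* if it maps every $y$ into $G_y$. This is the usual greedy matching of subsequences. Related ideas are used for transitive roles by Eiter et al. [2009].

**Lemma 3.4.** *Let $R(z,y)$ be an atom.*

(a) *For $t\in G_z$ and $w\in G_y$, $R(t,w)$ holds if and only if $t$ and $w$ are comparable.*

(b) *If $u\in H_z$, $w\in H_y$ and $R(u,w)$, then $R(g_z(u),g_y(w))$.*

*In particular, the maps $g_y$ turn any satisfaction into a greedy one.*

*Proof.* (a) Since $w\in R(H_z)$, we have $R(t',w)$ for some $t'\in G_z$. If $t$ is comparable with $w$, it is comparable with $t'$, and so $t=t'$. The converse is immediate.

(b) Both nodes are $\le w$, so (a) applies. ∎

Put $\Theta^0_y=G_y$ and
$$\Theta^{d+1}_y=\Theta^d_y\cap\bigcap_{R(z,y)\in Q}R(\Theta^d_z)\cap\bigcap_{R(y,z)\in Q}R^{-1}(\Theta^d_z).\tag{2}$$
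Let $\Theta_y=\Theta_y^{n^2}$. These sets take $O(mn^2)$ equations.

**Lemma 3.5.** *$\Theta_y$ is the set of values of $y$ in greedy satisfactions.*

*Proof.* Such values are never removed by (2). For the converse, we prove the following by induction on $k$.

> Let $C$ be a connected set of $k$ variables, and let $t$ be a node with no proper ancestor in any $G_z$, $z\in C$. If $y\in C$, $w\in\Theta_y^{k^2}$ and $t\le w$, then $Q[C]$ has a satisfaction within the sets $G_z$ that maps $y$ to $w$ and has all values $\ge t$.

Move $t$ down towards $w$ until it first belongs to some $G_z$ with $z\in C$. This preserves the hypothesis.

A node $\ge t$ in $\Theta^d_{y'}$ is comparable with a node of $\Theta^{d-1}_{y''}$ for every neighbor $y''\in C$ of $y'$. The latter node is not a proper ancestor of $t$, so it is also $\ge t$. Walking at most $k-1$ steps from $y$, we find a node $\ge t$ in $\Theta^{(k-1)^2}_{y'}$ for every $y'\in C$.

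Apply the induction hypothesis to each component of $C\setminus\{z\}$, using $w$ in the component of $y$. Map $z$ to $t$. The atoms at $z$ hold by Lemma 3.4(a). If $y=z$, then $w=t$, since $G_z$ is an antichain.

The lemma is the case in which $t$ is the root and $C$ contains all variables. ∎

The next consequence applies, for instance, to the diamond queries $D_n$.

**Corollary 3.6.** *Every satisfiable Boolean query over $\{\mathit{Child}^+,\mathit{Child}^*\}$ is equivalent to a single acyclic conjunctive query.*

*Proof.* We may assume that $Q$ is connected. Run (2) starting from the lists $L_y$. After $n$ rounds, the set for $y$ lies in $H_y$. By Lemma 3.4(b) and induction, $g_y$ maps the set obtained after $n+d$ rounds into $\Theta^d_y$. So the set obtained after $n+n^2$ rounds is nonempty exactly if $Q$ is true. It is built from labels by steps and intersections alone, and thus unfolds into an acyclic conjunctive query. ∎

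Let $S$ be the set of variables reachable from $x$ along directed paths, including $x$.

**Lemma 3.7.** *Let $\theta$ be a satisfaction, and let $u\in H_x$ with $u\le\theta(x)$. Then some satisfaction maps $x$ to $u$ and agrees with $\theta$ on $S\setminus\{x\}$.*

*Proof.* Move $x$ to $u$, and move each $z\notin S$ to $g_z(\theta(z))$. No atom leaves $S$. Atoms outside $S$ hold by Lemma 3.4(b), and atoms into $S\setminus\{x\}$ hold because their sources have only moved up.

For an atom $R(z,x)$, we have $z\notin S$ and $R(t,u)$ for some $t\in G_z$. Both $t$ and $g_z(\theta(z))$ are $\le\theta(x)$, so they are equal. ∎

For an antichain $U\subseteq H_x$, let $H^U_y$, $G^U_y$ and $\Theta^U_y$ be the sets obtained when $L_x$ is replaced by $U$. Then $G^U_x=U$, so Lemmata 3.4 and 3.5 give
$$\Theta^U_x=U\cap \mathit{Ans}.\tag{3}$$
For a node $w$, let
$$D^U(w)=\{y\in S\mid G^U_y\text{ contains a proper ancestor of }w\}.$$
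This set grows as $w$ moves down. It is closed under predecessors within $S$, so it contains $x$ if it is nonempty.

Call a node $e$ *good for $U$* if every $\Theta^U_y$ with $y\in S$ contains a node comparable with $e$. Call $w_0$ a *shortcut for $U$* if there are nodes
$$w_0<w_1<\dots<w_k<e$$
such that $e$ is good, $D^U(w_0)=D^U(e)=\{y_0,\dots,y_k\}$ in topological order, and $w_j\in L_{y_j}$ for all $j$. Here $y_0=x$, and $L_x$ is the original list.

**Lemma 3.8.** *Let $U,U'\subseteq H_x$ be antichains.*

(a) *If $u\in U$, $u'\in U'$ and $u\le u'\le v$, then $D^{U'}(v)\subseteq D^U(v)$.*

(b) *If $u\in U$, $v\in \mathit{Ans}$ and $u\le v$, then $v$ is good for $U$.*

(c) *Every shortcut for $U$ is an answer.*

(d) *The shortcuts can be computed from the lists, $G^U$ and $\Theta^U$ with $O(n^2)$ equations.*

*Proof.* (a) By induction along the topological order, every node $\le v$ in $H^{U'}_y$ has an ancestor-or-self in $H^U_y$.

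(b) A satisfaction with $x\mapsto v$ maps $S$ into the subtree of $v$. Move $x$ to $u$ by Lemma 3.7, and make the result greedy with respect to $U$. The values on $S$ have only moved up, so they are comparable with $v$. By Lemma 3.5, they lie in the sets $\Theta^U_y$.

(c) By Lemma 3.5, the sets $\Theta^U_y$ are arc-consistent. Reorder siblings so that the path to $e$ is leftmost. This does not affect the axes of $Q$, and the nodes comparable with $e$ now form an initial segment of the pre-order. Proposition 2.1(a) gives a satisfaction $\theta$ within $G^U$ whose values on $S$ are comparable with $e$.

Put $D=D^U(e)$. Then $\theta(y)<w_0$ for $y\in D$, and $\theta(y)\ge e$ for $y\in S\setminus D$. Move each $y_j$ to $w_j$. Atoms within $D$ hold by the topological order. Atoms that enter $D$ hold because their targets have moved down. Atoms that leave $D$ hold because their targets are $\ge e$.

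(d) Let $D_y=\mathit{Child}^+(G^U_y)$ for $y\in S$, and let $Z_j$ be the set of nodes that lie in exactly $j$ of these sets. All the $Z_j$ together take $O(n^2)$ Boolean equations. Comparable nodes of $Z_j$ have the same value of $D^U$.

For each $j\ge1$, let $B$ initially be the set of good nodes in $Z_j$. For $y\in S$ in reverse topological order, replace $B$ by
$$(B\setminus D_y)\ \cup\ \bigl(D_y\cap Z_j\cap L_y\cap(\mathit{Child}^+)^{-1}(B)\bigr).$$
This builds the required chain from the bottom, and ends with the set of shortcuts in $Z_j$. ∎

*Proof of Theorem 3.3.* Start with $K=\emptyset$, and perform $n^2+1$ rounds of the following.

1. Let $U=\operatorname{top}(H_x\setminus K)$. For $y\in S$, let $U_y=\operatorname{top}(H_x\cap \mathit{Child}^+(G^U_y))$.
2. Using (3), add to $K$ the answers in $U$ and in each $U_y$. Also add the shortcuts for $U$.
3. Add to $K$ all nodes of $H_x$ that have a descendant in $K$.

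A round takes $O(mn^3)$ equations. By Lemmata 3.7 and 3.8(c), $K\subseteq \mathit{Ans}$ throughout.

Let $v$ be an answer that is still outside $K$ after round $i$. In that round, $U$ contains a unique node $u_i\le v$, and $u_i\ne v$ by step 2. Let $D_i=D^U(v)$, which is nonempty. The nodes $u_i$ move down from round to round, so the sets $D_i$ form a descending chain by Lemma 3.8(a).

For $y\in D_i$, let $p_{i,y}$ be the proper ancestor of $v$ in $G^U_y$. Consider the first node of $H_x$ strictly below $p_{i,y}$ on the path to $v$. It belongs to $U_y$, and it is an answer by Lemma 3.7. It therefore enters $K$ together with its ancestors in $H_x$. Hence
$$u_i\le p_{i,y}<u_{i+1}\qquad\text{for all }y\in D_i.\tag{4}$$

Suppose that $v$ survives rounds $i,\dots,i+n$ with $D_i=\dots=D_{i+n}=\{y_0,\dots,y_k\}$. Put $w_j=p_{i+1+j,\,y_j}$. By (4),
$$u_{i+1}=w_0<w_1<\dots<w_k<v,$$
and $D^U(w_0)=D_i$ for the antichain $U$ of round $i$. By Lemma 3.8(b), $v$ is good for this antichain. So $u_{i+1}$ was a shortcut in round $i$ and entered $K$, a contradiction.

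The sets $D_i$ take at most $n$ values, and each lasts for at most $n$ of the rounds that $v$ survives. Thus $v\in K$ after $n^2+1$ rounds. ∎

## 4. Exponential-Size Results

The rewriting of GKS has size $2^{O(m^2)}$. Sharing allows a linear exponent. The proof is a dynamic program over subsets of the query, as used for tree inclusion and for homomorphism problems [Kilpeläinen and Mannila 1995; Wahlström 2011].

**Theorem 4.1.** *Every monadic query over the seven axes has a positive program of size $2^{O(n)}+O(m)$.*

*Proof.* For sets of variables $A\subseteq B\subseteq C$ with $C\ne\emptyset$, define three node sets.

- $\mathit{Tree}[C,A]$ contains $v$ if $Q[C]$ has a satisfaction in the subtree of $v$ that maps exactly $A$ to $v$.
- $\mathit{Row}[C,A,B]$ contains $v$ if $Q[C]$ has a satisfaction in the subtrees of $v$ and its right siblings that meets the subtree of $v$, maps exactly $A$ to $v$, and maps exactly $B$ to $v$ and its siblings.
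- $\mathit{Split}[C,A,B]$ is defined like $\mathit{Row}[C,A,B]$, but the satisfaction must also leave the subtree of $v$.

We compute these by induction on $|C|$, in the following order.

1. $\mathit{Split}[C,A,B]$ is a union of terms $\mathit{Tree}[C_1,A]\cap R^{-1}(\mathit{Row}[C_2,A_2,B_2])$. Here $C_1,C_2$ partition $C$, we have $B=A\cup B_2$, and $R$ is $\mathit{NS}$ or $\mathit{NS}\circ \mathit{NS}^+$. These data determine the truth of every atom between $C_1$ and $C_2$. We keep the terms in which all such atoms hold.
2. $\mathit{Tree}[C,C]$ is $\bigcap_{y\in C}L_y$ if all axes in $Q[C]$ are reflexive, and is empty otherwise.
3. For $\emptyset\ne A\ne C$, $\mathit{Tree}[C,A]$ is a union of terms $\mathit{Tree}[A,A]\cap \mathit{Child}^{-1}(\mathit{Row}[C\setminus A,A_2,B_2])$. Again the indices determine which terms to keep.
4. $\mathit{Tree}[C,\emptyset]$ consists of the proper ancestors of the nodes found for $C$ in items 1–3. To see this, distinguish whether the least common ancestor of the values is itself a value.
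5. $\mathit{Row}[C,A,B]$ is $\mathit{Split}[C,A,B]$, united with $\mathit{Tree}[C,A]$ if $A=B$.

Let $\mathit{Out}$ be the union of the sets $\mathit{Tree}[C,A]$ in which $C$ contains all variables. It is nonempty exactly if $Q$ has a satisfaction.

Now regard $L_x$ as an input. The sets that depend on it are those with $x\in C$, and every term for such a set has exactly one factor that depends on it. Hence $\mathit{Out}=M(L_x)$, where the relation $M$ is the union, over all paths from $L_x$ to $\mathit{Out}$ in the program, of the composed steps and tests. Consequently, $\mathit{Ans}=L_x\cap M^{-1}(\top)$.

To compute $M^{-1}(\top)$, assign $\top$ to $\mathit{Out}$ and traverse these paths backwards. Invert each step, repeat each test, and take a union wherever a set was used more than once. This increases the size by a constant factor. ∎

**Theorem 4.2.** *Let $F$ be a set of axes that is not tractable. For every $k\ge1$, there is a monadic query over $F$ with $O(k)$ atoms and treewidth at most two, all of whose recursive programs have size $\Omega(2^{k/2})$.*

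The proof uses two lemmata. In both, Bob knows the subtree at a node $b$. Alice knows the rest of the tree, including the position of $b$.

**Lemma 4.3.** *For a recursive program of size $s$, Alice and Bob can decide with $O(s^2)$ bits of communication whether its output is nonempty.*

**Lemma 4.4.** *Let $F$ be as in Theorem 4.2. There is a Boolean query over $F$ with $O(k)$ atoms and treewidth at most two that has the following property. From sets $X,Y\subseteq\{0,\dots,2^k-1\}$, Alice and Bob can separately build their parts of a tree on which the query is true exactly if $X\cap Y\ne\emptyset$.*

*Proof of Theorem 4.2.* Make any variable of this query its head. Deciding whether $X$ and $Y$ intersect requires at least $2^k$ bits of deterministic communication [Kushilevitz and Nisan 1997]. Hence $s^2=\Omega(2^k)$. ∎

### Proof of Lemma 4.3

Let $u$ be one of Alice's nodes, and let $R$ be an axis or an inverse axis. The truth of $R(u,w)$ is the same for all $w>b$. Alice knows this truth value, and also that of $R(u,b)$.

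A step $R(P)$ therefore needs four bits. Bob says whether $b\in P$, and whether $P$ contains a node $>b$. Alice says whether one of her nodes in $P$ is $R$-related to $b$, and whether one is $R$-related to the nodes $>b$.

For a block of $j$ equations, the players start with all its bits set to zero. Each computes the least solution on his or her own part, holding the received bits fixed. They then exchange the updated bits and repeat. The sets only grow, and they stay within the true least solution. After at most $4j+1$ exchanges the bits are stable, so the sets form a solution, which must be the least one. Summing $O(j^2)$ over the blocks proves the lemma. ∎

### Proof of Lemma 4.4

The set $F$ contains two axes from different sets in (1). There are three cases.

**Case 1: $\mathit{Child}$ and $\mathit{Child}^\circ$.** We compare bits through depths, in the manner of Björklund et al. [2018]. The root has a single child, which has two children $a$ and $b$.

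For each $c\in X$, the node $a$ has a child labeled $B$. Below this child, there is a leaf labeled $A_i$ for each $i<k$. The leaf is attached directly if bit $i$ of $c$ is 0, and through an unlabeled node otherwise. Bob encodes $Y$ below $b$ in the same way, with primed labels.

The query has the atoms $B(u)$ and $B'(u')$ and, for each $i$,
$$A_i(p_i),\ A'_i(p'_i),\ \mathit{Child}^\circ(u,p_i),\ \mathit{Child}^\circ(u',p'_i),\ \mathit{Child}^4(z_i,p_i),\ \mathit{Child}^4(z_i,p'_i).$$
Here $\mathit{Child}^4$ abbreviates a chain of four atoms. The labeled leaves have depth four or five, so $z_i$ exists exactly if the two bits agree. The query graph consists of parallel paths between $u$ and $u'$, and thus has treewidth at most two.

**Case 2: $\mathit{Following}$ and any other axis $R$.** Let $N=2^k$. We first encode $X$ as a word. It consists of *cells* numbered $0,\dots,N-1$, each of the form
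$$A_{k-1}\cdots A_0\ \#\ A_0\cdots A_{k-1},\tag{5}$$
except that $\#$ is omitted from cell $c$ if $c\notin X$. Between cells $j-1$ and $j$, we insert one further letter $A_i$, where $2^i$ is the largest power of two dividing $j$. We call this letter *mark $j$*.

A *run* is an occurrence of (5) as a subsequence. Let $I$ be the set of those $i$ for which the run uses a mark as its first $A_i$. Define $J$ likewise for its second $A_i$. Put $\operatorname{val}(I)=\sum_{i\in I}2^i$.

*Claim.* A run through the $\#$ of cell $c$ satisfies
$$\operatorname{val}(I)\le c\le N-1-\operatorname{val}(J).\tag{6}$$
For each $c\in X$, some such run attains both equalities.

Suppose that the run uses marks $j_1<\dots<j_r$ before $\#$, with letters $A_{i_1},\dots,A_{i_r}$. Put $j_0=0$. Since $i_1>\dots>i_r$, both $j_{t-1}$ and $j_t$ are multiples of $2^{i_t}$, and so $j_t-j_{t-1}\ge2^{i_t}$. Thus $c\ge j_r\ge\operatorname{val}(I)$.

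For equality, let $c_i$ be $c$ with the bits below $i$ cleared. Use mark $c_i$ if bit $i$ of $c$ is 1, and use the first $A_i$ of cell $c_i$ otherwise. These letters occur in the required order, before the $\#$ of cell $c$. The statements about $J$ are symmetric, because the word without its letters $\#$ is a palindrome. This proves the claim.

Next, we turn the word into a tree $t(X)$. The letters become leaves, in the same order, and are followed by one leaf labeled $E$. A *partner* of a leaf $\ell$ is a node $z$ labeled $Z$ such that $R(z,\ell)$ if $R$ is a vertical axis, and $R(\ell,z)$ if $R$ is a sibling axis.

- If $R$ is vertical, label the root $Z$. Attach each mark to the root through its own new $Z$-node. Attach all other leaves directly.
- If $R$ is a sibling axis, read the word from left to right, maintaining a current node, which is initially an unlabeled root. Append each letter as a child of the current node. After each letter $A_i$, also append a $Z$-node. If that letter is not a mark, make the $Z$-node the current node. At the end, append $E$.

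In both trees, every $A_i$-leaf has a partner. A mark has a partner that is followed by the $E$-leaf. The only partner of any other $A_i$-leaf is an ancestor of the $E$-leaf, and hence is not followed by it.

The whole tree has an unlabeled root with two subtrees. The left one is $t(X)$. The right one, which is Bob's, is the mirror image of $t(Y)$, with the labels $A_i$ and $\#$ primed.

The query contains a $\mathit{Following}$-chain of variables labeled as in (5). The first and the second $A_i$ of this chain have partner variables $l_i$ and $r_i$, respectively. The query also contains a primed copy of all this, with the $\mathit{Following}$- and sibling atoms reversed. Finally, for every $i$ it contains $\mathit{link}(l_i,r_i')$ and $\mathit{link}(r_i,l_i')$, where
$$\mathit{link}(z,z')=\exists e\ \bigl(\mathit{Following}(z,e)\wedge E(e)\wedge \mathit{Following}(e,z')\bigr).$$

A link holds exactly if Alice's $E$-leaf follows $z$ or Bob's $E$-leaf precedes $z'$. So the query is true exactly if the two words have runs with
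$$I\cup J'=J\cup I'=\{0,\dots,k-1\}.$$
Let such runs pass through the cells $c\in X$ and $c'\in Y$. By (6),
$$c\ge\operatorname{val}(I)\ge N-1-\operatorname{val}(J')\ge c'.$$
Symmetrically $c'\ge c$, so $c\in X\cap Y$. Conversely, for $c\in X\cap Y$, the runs that attain equality in (6) satisfy the condition.

The query graph is a subdivided ladder, so it has treewidth two.

**Case 3: $\mathit{Child}^\circ$ and a sibling axis $R$.** Take the tree and the query of Case 2 for $\mathit{Following}$ and $\mathit{Child}^\circ$. While some node has original nodes $c_1,\dots,c_j$ as its children, with $j\ge2$, give it two new children instead. Label them $\mathit{Lft}$ and $\mathit{Rgt}$. Put $c_1$ below the first and $c_2,\dots,c_j$ below the second.

Ancestry among the original nodes is unchanged. For original nodes, $\mathit{Following}(u,w)$ is now equivalent to
$$\exists p,q\ \bigl(\mathit{Lft}(p)\wedge \mathit{Rgt}(q)\wedge R(p,q)\wedge \mathit{Child}^\circ(p,u)\wedge \mathit{Child}^\circ(q,w)\bigr).$$
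Every variable of the query carries an original label, so we may substitute this formula for each $\mathit{Following}$-atom. Doing so only subdivides the query graph. ∎

## 5. Negation and Sharing

Consider the query
$$W_k(x)\leftarrow\bigwedge_{i=1}^k\bigl(\mathit{Child}^\circ(x,z_i)\wedge A_i(z_i)\wedge \mathit{Child}^\circ(z_i,y)\bigr).$$
By Theorem 3.3, it has a program of polynomial size. We show that, without negation, the binomial lower bound of Wilke [1999] survives the addition of all axes and their inverses.

**Theorem 5.1.** *For $k\ge2$, every positive nonrecursive program for $W_k$ has size at least $\binom{k}{\lfloor k/2\rfloor}$.*

*Proof.* Let $\Pi$ be such a program, of size $s$.

*Removing long steps out of the subtree.* Consider the steps $R(P_j)$ in which $R$ is $\mathit{Child}^+$, $\mathit{Child}^*$, $\mathit{Following}$ or $\mathit{Following}^{-1}$. Replace such a step by $\top$ if $P_j$ is nonempty on some tree, and by $\emptyset$ otherwise. Call the result $\Pi'$. Its sets contain those of $\Pi$.

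For each $P_j$ that can be nonempty, choose a tree $T_j$ with a node $u_j\in P_j$. Given a tree $T$, stack the trees $T_j$ by attaching each as a new last child of the chosen node of the previous one. Attach $T$ at the bottom in the same way. Put this stack under a new root, with copies of all the $T_j$ on both sides. Call the result $T^+$.

In $T^+$, every node of $T$ has a proper ancestor, a preceding node and a following node in each of these $P_j$. By induction on the equations, every node selected by $\Pi'$ in $T$ is selected by $\Pi$ in $T^+$. Since $W_k$ depends only on the subtree of $x$, the program $\Pi'$ also defines $W_k$.

*Removing sibling steps.* In $\Pi'$, replace the steps along $\mathit{NS}$, $\mathit{NS}^+$ and their inverses by $\emptyset$. Replace those along $\mathit{NS}^*$ and its inverse by the identity. The resulting program $\Pi''$ selects only answers, and it agrees with $\Pi'$ on trees that are paths. Its only steps that look upward test the parent.

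*Counting witnesses.* For each $B\subseteq\{1,\dots,k\}$ of size $\lfloor k/2\rfloor$, let *branch $B$* be a path that lists the labels $A_i$ with $i\in B$ and ends in an unlabeled leaf. The tree $T_B$ starts with a path consisting of an unlabeled root, the labels $A_i$ with $i\notin B$, and $s$ unlabeled nodes. All branches are attached below the last of these nodes.

The path from the root through branch $B$ satisfies $W_k$ and embeds into $T_B$. Hence $\Pi''$ selects the root of $T_B$.

Each equation looks at most one level up, so the values of all sets of $\Pi''$ on the branches are independent of $B$. For each step $\mathit{Child}^{-1}(P_j)$, reserve one branch whose top node is in $P_j$, if there is one. For each step $(\mathit{Child}^+)^{-1}(P_j)$ or $(\mathit{Child}^*)^{-1}(P_j)$, reserve one branch that meets $P_j$, if there is one.

If $s<\binom{k}{\lfloor k/2\rfloor}$, some branch $B$ is not reserved. Delete it from $T_B$. By induction on the equations, no set changes on the remaining nodes, because a reserved branch replaces any lost witness. So the root is still selected. But no remaining path contains all $k$ labels, a contradiction. ∎

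We turn to sharing. Let $R$ be $\mathit{Following}$, $\mathit{NS}^+$ or $\mathit{NS}^*$. Let $\Sigma_1,\dots,\Sigma_k$ be disjoint sets of $4k$ labels each, and define
$$M_k(y_0)\leftarrow\bigwedge_{i=1}^k\ \bigwedge_{a\in\Sigma_i}\bigl(R(y_{i-1},z_a)\wedge \mathit{Label}_a(z_a)\wedge R(z_a,y_i)\bigr).$$
This query has $12k^2$ atoms. By Theorem 3.2, it has a positive program of polynomial size.

**Theorem 5.2.** *Every positive Core XPath expression for $M_k$ has size $\Omega(2^k/k)$.*

*Proof.* Suppose that a positive program for $M_k$ has at most $s$ equations, that all its derivations have at most $s$ pairs, and that $s<2^k/k$. We derive a contradiction. We use only *flat* trees, which consist of an unlabeled root and its leaves, and we regard them as words.

*A forward program.* Evaluate the program on the leaves alone, after changing its steps as follows.

- If $P_j$ contains the root of some flat tree, replace $\mathit{Child}(P_j)$, $\mathit{Child}^+(P_j)$ and $\mathit{Child}^*(P_j)$ by $\top$.
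- Replace every remaining vertical step by the identity if its axis is reflexive, and by $\emptyset$ otherwise.
- Replace $\mathit{NS}^+(P_j)$, $\mathit{NS}^*(P_j)$ and $\mathit{Following}(P_j)$ by $\top$ if $P_j$ contains a leaf of some flat tree, and by $\emptyset$ otherwise.

The new program selects every leaf that the old one selects. Conversely, let $\sigma$ be a concatenation of witness words for all the replacements by $\top$. By induction on the equations, a position selected by the new program in a word $w$ is selected by the old one in $\sigma w$. Since $M_k$ depends only on the suffix starting at $y_0$, the new program defines $M_k$ on words.

Its derivations still have at most $s$ pairs. They change position only by moving to an adjacent position or by *jumping* to the right along a transitive axis. Say that a set $P$ of this program *needs* a label $a$ if $a$ occurs in every word on which $P$ is nonempty.

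*A word that satisfies the query.* Order each $\Sigma_i$ at random. A fixed set of at least $k$ of its labels falls entirely into the second half with probability at most $2^{-k}$. Since $sk2^{-k}<1$, we can fix the orders so that the following holds for all $P$ and $i$.

> (∗) If $P$ needs no label in the first half of $\Sigma_i$, then it needs fewer than $k$ labels of $\Sigma_i$.

Let $w$ list $\Sigma_1,\dots,\Sigma_k$ in these orders, with $s+1$ unlabeled positions before, between and after the labels. Its first position $v$ is an answer. Fix a derivation of this fact.

In the middle gap of each $\Sigma_i$, choose a position $c_i$ that the derivation does not visit, and write
$$w=w_1\,c_1\,w_2\,c_2\cdots w_k\,c_k\,w_{k+1}.$$
A branch of the derivation can pass $c_i$ only by a jump, and it never returns. Call a pair an *$i$-crossing* if it lies to the right of $c_i$ and its parent lies to the left.

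The subderivation of an $i$-crossing stays to the right of $c_i$. Its set therefore needs no label in the first half of $\Sigma_i$. By (∗), it needs fewer than $k$ labels of $\Sigma_i$.

Choose labels $a_1,\dots,a_k$ independently, with $a_i$ uniform among the $2k$ labels in the second half of $\Sigma_i$. Call an $i$-crossing *loose* if its set does not need $a_i$. A branch that passes $c_k$ has an $i$-crossing for every $i$, and the probability that none of them is loose is less than $2^{-k}$. There are at most $s$ branches. We can thus fix the $a_i$ so that every branch that passes $c_k$ has a loose crossing.

*A word that does not satisfy the query.* For every set $P$ that does not need $a_i$, choose a word without $a_i$ on which $P$ is nonempty. Let $\tau_i$ be the concatenation of these words, and put
$$w'=w_1\tau_1\,w_2\tau_2\cdots w_k\tau_k .$$

Cut each branch of the derivation at its first loose crossing, if it has one. If this is a loose $i$-crossing, its parent lies in one of $w_1,\dots,w_i$ and reaches it by a jump. Redirect that jump to a witness in $\tau_i$. All pairs retained from the old derivation lie in $w_1,\dots,w_k$, and the steps between them remain valid in $w'$. Hence the program selects $v$ in $w'$.

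A satisfaction of $M_k$ in $w'$ would give occurrences of $a_1,\dots,a_k$ in this order. But $w_i\tau_i$ does not contain $a_i$. By induction on $i$, the occurrence of $a_i$ lies after $w_i\tau_i$, which is impossible for $i=k$. ∎

Each language of Table I translates into the next with linear overhead. The theorems cited in the table, together with the known first row, therefore prove Theorem 1.1.

## References

Adler, M. and Immerman, N. 2003. An $n!$ lower bound on formula size. *ACM Trans. Comput. Log. 4*, 3.

Amarilli, A., Bourhis, P., Monet, M., and Senellart, P. 2019. Evaluating Datalog via tree automata and cycluits. *Theory Comput. Syst. 63*. arXiv:1808.04663.

Bagan, G., Durand, A., Filiot, E., and Gauwin, O. 2010. Efficient enumeration for conjunctive queries over X-underbar structures. In *Proc. CSL*.

Björklund, H., Martens, W., and Schwentick, T. 2018. Conjunctive query containment over trees using schema information. *Acta Inform. 55*.

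ten Cate, B. and Lutz, C. 2009. The complexity of query containment in expressive fragments of XPath 2.0. *J. ACM 56*, 6.

Eiter, T., Lutz, C., Ortiz, M., and Šimkus, M. 2009. Query answering in description logics with transitive roles. In *Proc. IJCAI*.

Gottlob, G. and Koch, C. 2004. Monadic datalog and the expressive power of languages for Web information extraction. *J. ACM 51*, 1.

Gottlob, G., Koch, C., and Pichler, R. 2005. Efficient algorithms for processing XPath queries. *ACM Trans. Database Syst. 30*, 2.

Gottlob, G., Koch, C., and Schulz, K. U. 2006. Conjunctive queries over trees. *J. ACM 53*, 2. arXiv:cs/0602004.

Kilpeläinen, P. and Mannila, H. 1995. Ordered and unordered tree inclusion. *SIAM J. Comput. 24*, 2.

Kushilevitz, E. and Nisan, N. 1997. *Communication Complexity*. Cambridge University Press.

Wahlström, M. 2011. New plain-exponential time classes for graph homomorphism. *Theory Comput. Syst. 49*.

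Wilke, T. 1999. CTL⁺ is exponentially more succinct than CTL. In *Proc. FSTTCS*.

Yannakakis, M. 1981. Algorithms for acyclic database schemes. In *Proc. VLDB*.
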